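# ON RECOVERING FREE VARIABLE FORMULATIONS OF SMALL TREEWIDTH FROM MATRIX–VECTOR PRODUCTS

Claude

*Autonomous unpublished manuscript*

Eliminating free variables can make a sparse constraint matrix dense, and introducing suitable ones can make a dense matrix sparse. We study how to find such variables. Let $A$ be a real $m\times n$ matrix and $N=m+n$. Suppose that the relation $y=Ax$ can be written, with any number of additional free variables, as a linear system of treewidth at most $k$. Neither this system nor $k$ is known. We give a randomized algorithm which, with high probability, constructs a system for the same relation whose normal equations have Cholesky columns of length $O(k^4\log N)$. It uses $(k\log N)^{O(1)}$ products with $A$ and $A^T$, and $N(k\log N)^{O(1)}$ further operations. In particular, a hierarchically semiseparable matrix of small rank can be recovered from few products when its cluster tree is unknown. The nearly linear time bound for box-constrained, strictly feasible linear programs of small treewidth then extends to matrices which merely possess a formulation of small treewidth. All results assume exact arithmetic and exact ranks.

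KEY WORDS: Interior Point Methods, Free Variables, Presolve, Treewidth, Hierarchical Matrices

## 1 INTRODUCTION

The cost of an interior point iteration depends on how the constraints are written, and free variables are a main tool for rewriting them. Mészáros [15] eliminates free variables during presolve, subject to a local test on the fill-in. In his experiments this makes some factorizations much cheaper and others more expensive. The opposite transformation is also useful: dense columns are removed by introducing new variables [22]. For a simple example, the contents of a reservoir are cumulative sums of inflows, which gives a dense triangular matrix. With one free variable per period the same relation becomes banded. One would like a presolve procedure that finds such variables whenever they exist, at a cost well below that of factorizing the problem as given.

If the given formulation already has small treewidth, the linear program can be solved in nearly linear time [5, 10]. A suitable ordering can also be found in nearly linear time [6]. These methods look only at the sparsity pattern, so they gain nothing on the dense form of the example.

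The quantity that does not depend on the formulation is the branch-width $k$ of the matroid represented by $A$ together with an identity matrix. It can be approximated [17], and computed exactly [11], in time exponential in $k$ or $k^2$ and more than quadratic in $N$. For fixed $k$ there are faster algorithms for the rank-width of graphs [12] and for represented matroids [4]. These need the matrix explicitly, and their bounds are not polynomial in $k$.

In numerical linear algebra, essentially the same matrices are called hierarchically semiseparable. They can be reconstructed from few matrix–vector products if the cluster tree is supplied [2, 13, 14]. When no geometry is available, the tree is chosen heuristically [23].

We show that the tree is not needed. To our knowledge, this is the first algorithm for an unknown tree whose running time is nearly linear in $N$ and polynomial in $k$, apart from $(k\log N)^{O(1)}$ products.

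The difficulty is that a submatrix may have many good trees, and the one we compute need not extend to the whole matrix. We overcome it by constructing a formulation in which *every* cut of small rank has a small graph separator. Such formulations can be combined without knowing the tree. They also provide coordinates in which most of the unknown rows are sparse.

Section 2 states the results. Section 3 shows how cuts of small rank are found by solving augmented systems with random scaling. Section 4 constructs the formulation just described, and Section 5 uses it to recover the matrix. Section 6 completes the proofs and returns to interior point methods. Section 7 discusses the limitations.

## 2 FORMULATIONS WITH FREE VARIABLES

We consider the linear program

$$\min\ c^Tx,\qquad Ax=b,\qquad l\le x\le u, \tag{1}$$

where $A\in\mathbb R^{m\times n}$. An interior point iteration solves an augmented system

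$$\begin{bmatrix}-D&A^T\\A&0\end{bmatrix}\begin{bmatrix}\Delta x\\ \Delta y\end{bmatrix}=\begin{bmatrix}r_1\\ r_2\end{bmatrix} \tag{2}$$

with diagonal $D$, or the corresponding normal equations.

Let $I$ and $J$ be disjoint index sets for the rows and columns, let $E=I\cup J$, and let $N=|E|$. We write $z=(x,y)$ and

$$L(A)=\{(x,y):y=Ax\}\subseteq\mathbb R^E .$$

A *formulation* of a subspace $L\subseteq\mathbb R^X$ is a system $Mz+M'w=0$, with free variables $w$, whose solutions project onto $L$. A formulation of a matrix $A$ means one of $L(A)$. Putting $y=b$ in it gives a problem equivalent to (1).

The *graph* of a formulation has a vertex for each equation and each variable, and an edge for each nonzero coefficient. Its treewidth plus one is the *front size*. This is the length of the longest column in the symbolic factorization of the augmented matrix, under the best symmetric pivot order.

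For $T\subseteq X$, let $L|_T$ be the projection of $L$ onto the coordinates in $T$. Let $L_T$ consist of the vectors of $L$ that vanish outside $T$. Define

$$\lambda_L(T)=\dim L-\dim L_T-\dim L_{X\setminus T}=\dim L|_T-\dim L_T. \tag{3}$$

This is the matroid connectivity function [18]. It is symmetric, submodular and additive over direct sums. It changes by at most one when an element changes sides. The minimal nonempty sets with $\lambda_L=0$ are the *components* of $L$. They partition $X$, and $L$ is the direct sum of its projections onto them. For $L=L(A)$,

$$\lambda(T)=\operatorname{rank}A[I\cap T,\,J\setminus T]+\operatorname{rank}A[I\setminus T,\,J\cap T]. \tag{4}$$

Thus $\lambda$ is unchanged by transposition and does not increase when we pass to a submatrix.

A *cluster tree* has leaf set $E$ and inner nodes of degree three. Deleting an edge divides $E$ into two sets, which we call *tree cuts*. The *width* of the tree is the largest value of (4) on its tree cuts. The minimum width over all cluster trees is the branch-width $\mathrm{bw}(A)$.

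We shall see in Lemma 3.1 that *every formulation of $A$ has front size at least* $\mathrm{bw}(A)$. In particular, if $A$ arose from a formulation of small front size by eliminating free variables, then $\mathrm{bw}(A)$ is small, whatever pivots were used.

We count exact arithmetic operations and comparisons.

**Theorem 2.1.** *Let $k=\max\{1,\mathrm{bw}(A)\}$. There is a randomized algorithm which is given only $m$, $n$ and routines for multiplying vectors by $A$ and $A^T$. With probability at least $1-1/N$, it stops after $(k\log N)^{O(1)}$ products and $N(k\log N)^{O(1)}$ further operations, and returns*

1. *a cluster tree of width $O(k^4\log N)$;*
2. *a formulation of $A$ with $O(Nk^4\log N)$ equations and variables, together with a row order for which the Cholesky factor of its normal matrix has $O(k^4\log N)$ nonzeros per column.*

**Corollary 2.2.** *After a successful run of this algorithm:*

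1. *Every nonsingular system (2) can be solved in $N(k\log N)^{O(1)}$ operations. Zero entries of $D$ are allowed.*
2. *Suppose that $A$ has full row rank, that $|l_j|,|u_j|\le\Lambda$ for all $j$, and that some solution of $Ax=b$ satisfies $l_j+r\le x_j\le u_j-r$ for all $j$, where $r>0$. For $0<\varepsilon\le1/2$, a feasible point of (1) with objective error at most $\varepsilon\Lambda\|c\|_2$ can be found in an expected number of*
$$N\left(k\log\frac{N\Lambda}{\varepsilon r}\right)^{O(1)}$$
*operations.*

For an explicitly stored matrix, each product costs $O(\mathrm{nnz}(A)+N)$. The total work is then nearly linear in the size of the input when $k$ is polylogarithmic.

Until Section 6 we assume that an integer $k$ with $\max\{1,\mathrm{bw}(A)\}\le k\le 2N$ is given. We fix a cluster tree $\mathcal T$ of width at most $k$. It is used only in the proofs, and "tree cut" refers to it unless another tree is named. We write *poly* for a quantity bounded by $C(k\log N)^C$ with an absolute constant $C$. Running times are expected values.

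Random coefficients are independent uniform integers from $[1,N^{C'}]$, with $C'$ a large constant. Each use of them requires only that some nonzero polynomial of degree $N^{O(1)}$ does not vanish. By the Schwartz–Zippel lemma, this fails with probability at most any prescribed negative power of $N$. We assume that no such failure occurs, and account for failures in Section 6.

## 3 FINDING CUTS OF SMALL RANK

We store subspaces in the form known in coding theory as a normal realization [7]. A *tree model* of $L\subseteq\mathbb R^X$ of width $\omega$ is a formulation arranged on a tree of maximum degree three, as follows:

- Each $z_v$ is attached to a leaf of its own.
- Each free variable is carried by an edge, with at most $\omega$ on any edge.
- Each equation belongs to a node, and involves only variables attached to that node or carried by its edges.

A node of degree at most two with no attached variable can be merged into a neighbour, by eliminating the variables between them. We may therefore assume that there are $O(|X|)$ nodes, each with $O(\omega)$ equations.

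**Lemma 3.1.** *If $L$ has a formulation of front size $f$, then it has a tree model of width $f$. If the graph of the formulation has $\nu$ vertices, a model of width $O(f^2)$ can be computed in $f^{O(1)}\nu\log\nu$ operations. Every edge of a model of width $\omega$ defines a cut with $\lambda_L\le\omega$.*

*Proof.* Take a tree decomposition with bags of size at most $f$. For the algorithm, use instead the result of [6]: a decomposition with bags of size $O(f^2)$ can be found in $O(f^7\nu\log\nu)$ time.

Add a leaf bag $\{z_v\}$ for each $v$, duplicate bags to make all degrees at most three, and root the tree. Assign each nonzero coefficient to a bag containing its equation and its variable. An edge carries one new variable for each vertex common to its two bags. For an original variable, this is a copy of its value. For an equation, it is the sum of the terms assigned below the edge. Equality of copies and addition of partial sums are conditions local to a node. Eliminating the variables internal to each node gives the model.

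Now let an edge define the cut $T$. If its variables vanish in a solution, setting either side to zero gives another solution. The projection of the original solution then lies in $L_T\oplus L_{X\setminus T}$. Hence this subspace has codimension at most $\omega$ in $L$. □

The following operations take $|X|\omega^{O(1)}$ time on a tree model.

- Models of $L|_T$ and $L_T$ are obtained by making the other coordinates free or zero, respectively, and merging nodes.
- A vector lies in $L^\perp$ exactly when it is a combination of the equations in which all free variables cancel. Cancellation is a condition between the two ends of each edge. This gives a model of $L^\perp$ of the same width on the same tree.
- Gaussian elimination from the leaves to the root passes at most $\omega$ independent equations across each edge. It gives ranks, solutions for given right hand sides, and a parametrization of all solutions. Further equations at the leaves may be included.

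In particular, a model of a matrix yields models of its submatrices. It also yields a model of the transpose, because $L(A)^\perp=\{(-A^Ty,y)\}$.

For the rest of this section, $L\subseteq\mathbb R^X$ is given by a model of width *poly*, and $|X|\le N$. For disjoint $S_1,S_2\subseteq X$, put

$$\mu(S_1,S_2)=\min\{\lambda_L(Z):S_1\subseteq Z\subseteq X\setminus S_2\}. \tag{5}$$

By submodularity, the minimizers are closed under union and intersection. The next lemma is in the spirit of the theory of mixed matrices [16].

**Lemma 3.2.** *The value (5), and its least and greatest minimizers, can be computed in $|X|\cdot poly$ operations.*

*Proof.* Treat the $d_v$ as indeterminates, and consider over $\mathbb R(d)$ the system

$$z\in L,\quad p\in L^\perp,\quad z_v=p_v=0\ \ (v\in S_2),\quad p_v=d_vz_v\ \ (v\notin S_1\cup S_2).$$

Let $\mathcal S$ be its solution space. Let $Z_0$ consist of $S_1$ and all $v$ for which $z_v$ is nonzero in some solution.

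For $Z$ feasible in (5), the solutions supported in $Z$ form the kernel of the map

$$M_Z:L_Z\times(L^\perp)_Z\to\mathbb R(d)^{Z\setminus S_1},\qquad (z,p)\mapsto(p_v-d_vz_v)_v .$$

By (3), its domain has dimension $|Z|-\lambda_L(Z)$. Therefore

$$\dim\mathcal S\ \ge\ \dim\ker M_Z\ \ge\ |S_1|-\lambda_L(Z). \tag{6}$$

We claim that $M_{Z_0}$ is onto. Otherwise it has a left null vector $\pi$ with $\pi_v\ne0$ for some $v\in Z_0\setminus S_1$. Choose a solution $\zeta=(z,p)$ with $z_v\ne0$. Differentiate $M_{Z_0}\zeta=0$ with respect to $d_v$, and multiply by $\pi^T$. This gives $\pi_vz_v=0$, a contradiction.

Thus both inequalities in (6) are equalities for $Z_0$. So $Z_0$ is a minimizer, and $\mu=|S_1|-\dim\mathcal S$. For any other minimizer $Z$, (6) gives $\ker M_Z=\mathcal S$, and hence $Z\supseteq Z_0$.

The dimension of $\mathcal S$, and whether $z_v$ vanishes on it, are determined by ranks of matrices that are affine in $d$. We may therefore substitute random values for $d$. Solving the system on the tree and taking a random solution gives $Z_0$. Exchanging $S_1$ and $S_2$ and taking the complement gives the greatest minimizer. □

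We also need a minimizer of intermediate size. Call two elements *equivalent* if no minimizer separates them. We adapt the multiple pivot method of Schudy [20].

**Lemma 3.3.** *In $|X|\cdot poly$ operations one can find $Z^-\subset Z^+$, each a minimizer or one of $\emptyset,X$, such that $|Z^-|\le|X|/2<|Z^+|$ and $Z^+\setminus Z^-$ is an equivalence class. The components of $L$, and tree models for all of them, can be found within the same bound.*

*Proof.* Let $Z_{\min}$ and $Z_{\max}$ be the extreme minimizers. If $|Z_{\min}|>|X|/2$, return $(\emptyset,Z_{\min})$. If $|Z_{\max}|\le|X|/2$, return $(Z_{\max},X)$. Otherwise start with $(Z^-,Z^+)=(Z_{\min},Z_{\max})$. Write $u\preceq v$ if every minimizer containing $v$ contains $u$.

In one round, order $U=Z^+\setminus Z^-$ at random. Let $Z_j$ be the least minimizer containing $Z^-$ and the first $j$ elements. Find by bisection the first $j$ with $|Z_j|>|X|/2$, and let $v$ be the $j$-th element. Let $Z'$ be the greatest minimizer between $Z_{j-1}$ and $Z_j\setminus\{v\}$. All these sets are obtained from Lemma 3.2 with enlarged $S_1,S_2$. We have

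$$Z_j=Z_{j-1}\cup\{u:u\preceq v\},\qquad Z'=Z_j\setminus\{u:v\preceq u\}.$$

Hence $Z_j\setminus Z'$ is the class of $v$. If $|Z'|\le|X|/2$, return $(Z',Z_j)$. Otherwise continue with $(Z_{j-1},Z')$. Every element of the new $U$ is strictly below $v$.

Consider a phase that starts with $|U|=t$ and ends when $|U|\le t/2$ or the procedure stops. Call an element of $U$ *high* if more than $t/2$ elements of $U$ are strictly below it. If a round does not end the phase, then $v$ is high. It is also the first high element in the order, since the predecessors of an earlier one would have been absorbed into $Z_{j-1}$.

The first high element is uniformly distributed among the high ones, so on average at most half of them lie strictly below it. No element becomes high during a phase. A phase therefore takes $O(\log|X|)$ rounds on average, and there are $O(\log|X|)$ phases.

For $S_1=S_2=\emptyset$ the classes are the components. We obtain one component and two unions of components, each union of size at most $|X|/2$. Extract the three models and recurse on the two unions. □

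Put $K=5k^2$. We now use the fact that random signs are noticeably unbalanced on a fixed set. The same fact underlies the algorithm for submodular sparsest cut in [21].

**Lemma 3.4.** *Suppose that $|X|\ge2$, and that some $T$ satisfies $|X|/3\le|T|\le2|X|/3$ and $\lambda_L(T)\le k$. In $|X|\cdot poly$ operations one can find $Y$ with*

$$\lambda_L(Y)\le K,\qquad \min\{|Y|,|X\setminus Y|\}\ge\frac{|X|}{512K}.$$

*Proof.* If $|X|<64K^2$, take any set of size $\min\{K,\lfloor|X|/2\rfloor\}$.

Otherwise draw $u_1,v_1,\dots,u_K,v_K$ independently and uniformly from $X$. Let $\mu_i$ be (5) for $S_1=\{u_1,\dots,u_i\}$ and $S_2=\{v_1,\dots,v_i\}$. Put $\mu_i=\infty$ if these sets meet. Then $0=\mu_0\le\dots\le\mu_K$.

The variable $\Sigma=\sum_i(\mathbf 1[u_i\in T]-\mathbf 1[v_i\in T])$ is a sum of independent symmetric terms in $\{-1,0,1\}$, each of variance at least $4/9$. Thus $\mathbb E\Sigma^2>2k^2$ and $\mathbb E\Sigma^4\le4(\mathbb E\Sigma^2)^2$. The Paley–Zygmund inequality and symmetry give $\Pr(\Sigma>k)\ge1/32$.

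The final sets $S_1,S_2$ meet with probability at most $1/64$. If they do not meet, the set $(T\setminus S_2)\cup S_1$ shows that $\mu_K\le k+K-\Sigma$. Hence

$$\Pr(\mu_K<K)\ge1/64 .$$

In this event, $\mu_{i+1}=\mu_i<K$ for some $i<K$. Some minimizer for $\mu_i$ then separates $u_{i+1}$ from $v_{i+1}$.

Let $\epsilon=1/(256K)$. Call $i$ *useful* if $\mu_i<K$ and no equivalence class for $\mu_i$ has more than $(1-\epsilon)|X|$ elements. Given the first $i$ pairs, if $i$ is not useful, the event $\mu_{i+1}=\mu_i<K$ has probability at most $2\epsilon$. So a useful index exists with probability at least $1/64-2\epsilon K=1/128$.

For a useful index, Lemma 3.3 gives $|Z^-|+|X\setminus Z^+|\ge\epsilon|X|$. One of $Z^-,Z^+$ is then the required set. Try every $i$, and repeat the experiment until it succeeds. □

## 4 FORMULATIONS ALIGNED WITH THE UNKNOWN TREE

A formulation of a submatrix of $A$ is *$\alpha$-aligned* if its equations and variables can be given *owners* in $E$ so that:

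- $z_v$ is owned by $v$;
- each element owns at most $\alpha$ vertices of the graph;
- for each tree cut $T$, the graph edges whose ends have owners on different sides of $T$ can be covered by at most $\alpha$ vertices.

The algorithm never needs to know the owners or the covers.

**Lemma 4.1.** *An $\alpha$-aligned formulation has front size $O(\alpha)$.*

*Proof.* Let $W$ be a set of vertices of the graph. Choose a node of $\mathcal T$ such that each branch at this node owns at most half of $W$. If it is an inner node, delete the covers for its three tree cuts. If it is a leaf, delete the vertices it owns. In both cases we delete at most $3\alpha$ vertices, and no remaining connected component contains more than half of $W$. A graph with such a separator for every $W$ has treewidth $O(\alpha)$ [19]. □

Our construction repeatedly replaces a subspace by a direct sum. In matroid language, this is the standard passage to the sum of a restriction and a contraction.

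**Lemma 4.2.** *Let $X=Y\cup Z$ be a partition, let $r=\lambda_L(Y)$, and put $L'=L_Y\oplus L|_Z$.*

1. *For every $T\subseteq X$, we have $\lambda_{L'}(T)\le\lambda_L(T)$.*
2. *There are $U,V\in\mathbb R^{X\times r}$, with $U$ supported on $Y$ and $V$ on $Z$, such that $L'=(\mathrm{Id}-UV^T)L$. They can be found from a model of width poly in $|X|\cdot poly$ operations, provided $r\le K$.*

*Proof.* The operation $L\mapsto L'$ preserves dimension and inclusion, and does not enlarge supports. Applying it to $L_T$ shows that $\dim(L')_T\ge\dim L_T$. The same holds for $X\setminus T$. Part 1 follows from (3).

The bilinear form $(p,z)\mapsto p_Z^Tz_Z$ on $L^\perp\times L$ has right kernel $L_Y\oplus L_Z$, and so has rank $r$. Let the columns of $P$ and $Q$ be $r$ random vectors from $L^\perp$ and $L$, respectively. Then $\Omega=P_Z^TQ_Z$ is nonsingular.

For $z\in L$, the vector $z-Q\Omega^{-1}P_Z^Tz_Z$ lies in the right kernel. Hence

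$$z_Y-Q_Y\Omega^{-1}P_Z^Tz_Z\in L_Y.$$

Take $U=Q_Y\Omega^{-1}$ and $V=P_Z$, padded with zeros. Then $\mathrm{Id}-UV^T$ maps $L$ into $L'$. It is invertible because $V^TU=0$, and the dimensions agree. □

Now let $L\subseteq\mathbb R^{E'}$ be the subspace of a submatrix of $A$. Put

$$h=\lceil512K\ln N\rceil,\qquad H=Kh=O(k^4\log N).$$

We construct $L^0=L,L^1,\dots,L^h$. The components of $L^\ell$ are called the *blocks of level $\ell$*. To obtain $L^{\ell+1}$, cut each block $X$ of level $\ell$ with $|X|\ge2$ by Lemma 3.4, and apply Lemma 4.2 to that cut. Denote the resulting matrices by $U_X,V_X$. For a singleton they have no columns. The *children* of $X$ are the blocks of level $\ell+1$ contained in it. We call the whole construction a *dissection*.

**Theorem 4.3.** *From any model of $L$ of width poly, a dissection can be computed in $|E'|\cdot poly$ operations. It has the following properties.*

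1. *Each tree cut splits at most $k$ blocks of each level.*
2. *For some $E_0\subseteq E'$, we have $L^h=\{\xi:\xi_v=0\text{ for }v\in E_0\}$.*
3. *With $z^0=z$, the equations*
$$w_X=V_X^Tz^\ell_X,\qquad z^{\ell+1}_X=z^\ell_X-U_Xw_X,\qquad z^h_{E_0}=0, \tag{7}$$
*where $X$ ranges over the blocks of levels $\ell<h$, form an $O(kH)$-aligned formulation of $L$.*

*Proof.* By Lemma 4.2 and induction, every tree cut $T$ satisfies

$$\sum_{X\text{ of level }\ell}\lambda_{L^\ell|_X}(T\cap X)=\lambda_{L^\ell}(T\cap E')\le k .$$

A split block contributes at least one to this sum, because it is a component. This proves part 1.

Every set with at least two elements is divided by some tree cut in a ratio no worse than $1:2$. So Lemma 3.4 applies to every nonsingleton block. The sizes shrink by a factor of at least $1-1/(512K)$ per level, and all blocks of level $h$ are singletons. This gives part 2. Lemmas 3.3, 3.4 and 4.2 give the running time.

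By Lemma 4.2, (7) is a formulation of $L$. Let $v$ own the variables $z^\ell_v$ and their equations. Let an arbitrary element of $X$ own $w_X$ and its defining equations. Each element then owns $O(H)$ vertices. An edge can cross a tree cut only if it meets a variable $w_X$, or a defining equation of $w_X$, for a split block $X$. There are at most $2Khk$ such vertices. □

The bound $O(kH)$ does not depend on the width of the model we started with. We can therefore alternate between Theorem 4.3 and Lemmas 4.1 and 3.1 any number of times, without accumulating a loss.

## 5 RECOVERING THE MATRIX

### 5.1 Coordinates in which known rows are sparse

Fix a dissection and write $\xi=z^h$. The map $z\mapsto\xi$ identifies $L$ with $L^h$. Since $V_X^TU_X=0$, equations (7) can be read backwards:

$$w_X=V_X^Tz_X^{\ell+1},\qquad z^\ell_X=z^{\ell+1}_X+U_Xw_X .$$

Consequently $w_X$ is a linear function of $\xi_X$ alone, and

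$$z_v=\xi_v+\sum_{X\ni v}(U_Xw_X)_v. \tag{8}$$

We construct a basis similar to the wavelet-like bases of [1]. A block may have very many children, and grouping them arbitrarily would destroy property 1 of Theorem 4.3. We allow a few exceptional elements instead.

**Lemma 5.1.** *Let $g\ge1$. In $|E'|\cdot poly$ operations one can compute a basis $\Phi$ of the linear functionals on $L$, partitioned into sets $\Phi_X$ indexed by the blocks, such that:*

1. *$|\Phi_X|\le H$, and the members of $\Phi_X$ depend only on $\xi_X$;*
2. *for all but $hH|E'|/g$ elements $v$, the functional $z_v$ is a combination of at most $s_0=(h+1)(g+1)H$ members of $\Phi$.*

*Proof.* For a block $X$ of level less than $h$, let $\mathcal V_X$ be spanned by the restrictions to $\xi_X$ of the entries of $w_{X'}$, where $X'$ is $X$ or an ancestor of $X$. For a block $\{v\}$ of level $h$, let it be spanned by $\xi_v$. Then

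$$\dim\mathcal V_X\le H,\qquad \mathcal V_X\subseteq\bigoplus_{Y\text{ child of }X}\mathcal V_Y,$$

where the inclusion applies below level $h$. The coefficient vectors of the $w_X$ are obtained by applying the transposes of the backward maps. So bases of all these spaces can be computed within the time bound.

For a block $X$ of level zero, let $\Phi_X$ be the basis of $\mathcal V_X$. For each block $X$ that has children, extend $\mathcal V_X$ to $\bigoplus_Y\mathcal V_Y$ by choosing greedily from the bases of the children. Take first the *large* children, those with $|Y|\ge|X|/g$. Let $\Phi_Y$ consist of the vectors chosen from $Y$. Computationally, this amounts to bringing a matrix with at most $H$ rows to echelon form, with pivots chosen from the last columns. By induction on the level, $\Phi$ is a basis.

At most $H$ children of $X$ have a basis vector that was not chosen. Call the elements of such a child *exceptional* if the child is not large. There are at most $H|X|/g$ such elements for each $X$, and at most $hH|E'|/g$ in all.

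Let $v$ be nonexceptional, and let $Y\ni v$ be a child of $X$. If $Y$ is not large, then $\Phi_Y$ spans $\mathcal V_Y$. If it is large, then $\mathcal V_Y$ lies in the span of $\mathcal V_X$ and the sets $\Phi_{Y'}$ of the at most $g$ large children. By induction, all spaces $\mathcal V_X$ with $v\in X$ lie in the span of one set of at most $s_0$ members of $\Phi$. By (8), so does $z_v$. □

### 5.2 Extending a known submatrix

We fix the parameters

$$q=\lceil\log_2N\rceil+1,\qquad\rho=2(q+1),\qquad\delta=\frac1{6q\rho}.$$

**Lemma 5.2.** *Let $R\subseteq I$, and let $S$ be the set obtained from $\sigma\le|R|$ independent uniform draws from $R$. Let $J'$ be a set of at most $2\sigma$ columns, which may depend on $S$. Suppose a model of $A[S,J']$ of width poly is given.*

*With poly products and $N\cdot poly$ further operations, one can find a set $R'$ with*

$$S\subseteq R'\subseteq R,\qquad\mathbb E|R\setminus R'|\le3\delta|R|,$$

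*and an $\alpha$-aligned formulation of $A[R',J']$. Here $\alpha=poly$ does not depend on the width of the given model.*

*Proof.* Let $E'=S\cup J'$, so that $|E'|\le3\sigma$. Put

$$a=2k/\delta,\qquad g=6ahH/\delta,\qquad s=\lceil 6as_0/\delta\rceil.$$

Compute a dissection of $L=L(A[S,J'])$ and the basis $\Phi$. The values $\eta=(\varphi(\xi))_{\varphi\in\Phi}$ are coordinates on $L$, and so are the entries of $x_{J'}$. Thus there is a unique matrix $\Gamma$ with

$$A[R,J']\,x_{J'}=\Gamma\eta .$$

Adjoin the equations $\eta_\varphi=\varphi(\xi)$ to (7). For $\varphi\in\Phi_X$, give the new variable and its equation an owner in $X$. By Theorem 4.3, the enlarged system is $O(khH)$-aligned. We can therefore solve it for $x_{J'}$, given $\eta$, in $N\cdot poly$ operations. A product with $\Gamma$ costs one such solve and one product with $A$.

*Step 1: most rows of $\Gamma$ have at most $s$ nonzeros.*

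Let $t=a|R|/\sigma$. Root $\mathcal T$ at an edge, and repeatedly cut off a minimal subtree containing at least $t$ elements of $R$. At most $\sigma/a$ edges are cut. The leaves fall into groups $G$, each containing at most $2t$ elements of $R$. By submodularity, $\lambda(G)$ is at most $k$ times the number of cut edges bordering $G$. Hence

$$\sum_G\operatorname{rank}A[R\cap G,\,J\setminus G]\le2k\sigma/a=\delta\sigma .$$

Call $v\in R\cap G$ *spanned* if $A[v,J\setminus G]$ is a combination of the rows $A[u,J\setminus G]$ with $u\in S\cap G$. Among $\sigma+1$ draws, at most $\delta\sigma$ can fail to be spanned by the other draws. By symmetry, the expected fraction of rows in $R$ that are not spanned is at most $\delta$. This is the usual sampling argument [8].

At most $\sigma\delta/(2a)$ groups contain more than $6a/\delta$ elements of $E'$. By the choice of $g$, at most $\sigma\delta/(2a)$ groups contain an exceptional element. Together, these two kinds of groups contain at most $2\delta|R|$ elements of $R$.

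If $v$ is spanned and lies in any other group $G$, then $A[v,J']x_{J'}$ is a combination of the functionals $z_u$ with $u\in E'\cap G$. There are at most $6a/\delta$ of them, and none is exceptional. So row $v$ of $\Gamma$ has at most $s$ nonzeros.

*Step 2: the sparse rows can be found.*

We use hashing and bit tests, as is standard in sparse recovery [9]. Hash the columns of $\Gamma$ into $2s$ buckets. Multiply $\Gamma$ by the indicator vector of each bucket. For each bit position, also multiply by the indicator of the columns in the bucket whose index has that bit equal to one.

A nonzero that is alone in its bucket, within its row, reveals its column index. In a row with at most $s$ nonzeros, each is alone with probability at least $1/2$. After $O(\log N)$ repetitions, each row has a list of $O(s\log N)$ candidate indices. Except with probability at most any prescribed negative power of $N$, the lists contain the supports of all sparse rows.

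Use $O(s\log N)$ random products to solve for the entries on each list, and one more to test the result. Accept a row if it passes the test and has at most $s$ nonzeros. Let $R'$ consist of $S$ and the accepted rows. Step 1 gives the bound on $\mathbb E|R\setminus R'|$.

Adjoining $y_v=\Gamma_v\eta$ for $v\in R'\setminus S$, with owner $v$, gives a formulation of $A[R',J']$.

*Step 3: this formulation is aligned.*

Fix a tree cut $T$. Divide $\Phi$ into $\Phi^{\rm in}$, $\Phi^{\rm out}$ and $\Phi^\times$, according as the block lies inside $T$, lies outside $T$, or is split. With $\gamma=k(h+1)H$, we have $|\Phi^\times|\le\gamma$. We claim that

$$\operatorname{rank}\Gamma[R\cap T,\Phi^{\rm out}]\le k+2\gamma. \tag{9}$$

Take $\eta$ supported on $\Phi^{\rm out}$, with corresponding $\xi$. Let $\xi'$ agree with $\xi$ on $T$ and vanish elsewhere. All members of $\Phi^{\rm in}\cup\Phi^{\rm out}$ vanish on $\xi'$. Impose the further conditions that $\Phi^\times$ vanish on $\xi'$, and that $w_X=0$ for all split blocks. These are at most $2\gamma$ linear conditions on $\eta$.

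Under these conditions $\xi'=0$, and (8) gives $z_v=0$ for all $v\in T\cap E'$. Thus $x$ vanishes on $J'\cap T$. So $(\Gamma\eta)_{R\cap T}$ lies in the column space of $A[R\cap T,J'\setminus T]$, which has dimension at most $k$. This proves (9).

A matrix of rank $r$ with at most $s$ nonzeros per row has at most $rs$ nonzero columns, since every nonzero column meets a row basis. Apply this to the accepted rows, on both sides of $T$. The new crossing edges are covered by the $\eta$-variables of $\Phi^\times$ and at most $2s(k+2\gamma)$ others. Hence $\alpha=O(s\gamma)=poly$. □

### 5.3 From a single row to the whole matrix

**Lemma 5.3.** *Let $R_0\subseteq I$ and $Q_0\subseteq J$ be nonempty. With poly products and $N\cdot poly$ further operations, one can find sets $\widehat R\subseteq R_0$ and $\widehat Q\subseteq Q_0$ with*

$$|\widehat R|\le|R_0|/\rho,\qquad|\widehat Q|\le|Q_0|/\rho,$$

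*and a model of $A[R_0\setminus\widehat R,\,Q_0\setminus\widehat Q]$ of width poly.*

*Proof.* We maintain surviving sets $R$ and $Q$, a sample $S$ of $\sigma\le|R|$ uniform draws from $R$, and a model of $A[S,Q]$. Initially $R=R_0$, $Q=Q_0$ and $\sigma=1$. One product with $A^T$ gives the sampled row.

If $2\sigma<|Q|$, obtain $J'$ by $2\sigma$ uniform draws from $Q$. Otherwise put $J'=Q$. Restrict the model to $A[S,J']$, apply Lemma 5.2, and replace $R$ by $R'$. Lemmas 4.1 and 3.1 give a model of $A[R,J']$ of width $O(\alpha^2)$.

If $J'=Q$, stop. Otherwise the invariant holds for the transposed matrix, with sample $J'$ and parameter $2\sigma$, and we continue with rows and columns exchanged.

There are at most $q$ steps. The expected sum of the fractions of rows and columns lost is at most $3\delta q=1/(2\rho)$. By Markov's inequality, both required bounds hold with probability at least $1/2$. Repeat until they do. □

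Two thin submatrices remain unknown. Recursing on them separately would double the number of products at each level. We avoid this by merging the subproblems along a grid.

**Theorem 5.4.** *A tree model of $A$ of width poly can be computed with poly products and $N\cdot poly$ further operations.*

*Proof.* Put $R_{00}=I$ and $Q_{00}=J$. Process the pairs $0\le i,j\le q$ in increasing order of $i+j$. For $(i,j)\ne(0,0)$ define

$$R_{ij}=\widehat R_{i-1,j}\cup R_{i,j-1},\qquad Q_{ij}=Q_{i-1,j}\cup\widehat Q_{i,j-1},$$

where sets with a negative index are empty. Apply Lemma 5.3 to $A[R_{ij},Q_{ij}]$ to obtain $\widehat R_{ij}$ and $\widehat Q_{ij}$. If the submatrix is empty, take both sets empty.

By induction,

$$|R_{ij}|\le N\binom{i+j}{i}\rho^{-i}\le N(q+1)^i\rho^{-i}=N2^{-i}.$$

Similarly $|Q_{ij}|\le N2^{-j}$. The submatrices with $i=q$ or $j=q$ are therefore empty.

Now process the remaining pairs in reverse order. The matrix $A[R_{ij},Q_{ij}]$ consists of three disjoint rectangles:

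- the rectangle recovered by Lemma 5.3;
- $\widehat R_{ij}\times Q_{ij}$, which lies in $R_{i+1,j}\times Q_{i+1,j}$;
- $(R_{ij}\setminus\widehat R_{ij})\times\widehat Q_{ij}$, which lies in $R_{i,j+1}\times Q_{i,j+1}$.

We have models of all three. Convert each to the formulation (7). Join these formulations by sharing the variables $x$ and adding their outputs row by row. Each added equation and all its variables are owned by the row concerned. The union of the three vertex covers therefore shows that the result is $O(kH)$-aligned. Lemmas 4.1 and 3.1 turn it into a model of width $O(k^2H^2)$. At $(0,0)$ we obtain $A$. □

## 6 APPLICATION TO INTERIOR POINT METHODS

*Proof of Theorem 2.1.* First suppose that $k$ is known. Apply Theorem 5.4 and then Theorem 4.3. The formulation (7) has dense rows and columns, which we now split.

Refine the forest of blocks to a rooted binary tree with leaf set $E$, so that every block is the leaf set of a node. For each nonsingleton block $X$, compute $w_X=V_X^Tz_X^\ell$ by partial sums going up its subtree. Then pass copies of $w_X$ down to its leaves, where they are used to compute $z_X^{\ell+1}$. Each partial sum and each copy is a new free variable with one defining equation. This equation is placed at the node where its inputs are available.

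An edge lies inside at most $h$ blocks, and so carries at most $2H$ variables. By the last assertion of Lemma 3.1, the binary tree with its root suppressed is a cluster tree of width at most $2H$.

Each node has $O(H)$ equations, and each variable occurs only in equations at one node or at two adjacent nodes. Order the equations from the leaves to the root. A column of the Cholesky factor of the normal matrix then involves only the equations at one node and at its parent. This gives all the size bounds, since $H=O(k^4\log N)$.

We stop a trial if it exceeds a sufficiently large multiple of its expected cost bounds, or any size bound proved above. Such a trial performs $N^{O(1)}$ steps. The failures of random coefficients and hashing can thus be given total probability below $1/10$. By Markov's inequality, a trial succeeds with probability at least $1/2$ whenever the supplied $k$ is at least $\mathrm{bw}(A)$.

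An output can be checked with one more product. The subspace defined by (7) has dimension $N-|E_0|$. We check that $|E_0|=m$, and that $(x,Ax)$ belongs to this subspace for a random $x$. An incorrect subspace passes with probability at most $N^{-C'}$.

Finally, try $k=1,2,4,\dots$, with $O(\log N)$ trials for each value, and return the first output that passes. With probability at least $1-1/N$, no incorrect output passes, and the last value tried is less than $2\max\{1,\mathrm{bw}(A)\}$. □

*Proof of Corollary 2.2.* System (2) says that

$$(\Delta x,r_2)\in L(A),\qquad (p,\Delta y)\in L(A)^\perp,\qquad -D\Delta x-p=r_1 .$$

The two subspaces have models of width $O(H)$ on the same tree, and the last equations are local to its leaves. Gaussian elimination on the tree proves part 1.

For part 2 we use the theorem of Dong, Lee and Ye [5]. It concerns a box-constrained linear program with $\nu$ variables and a constraint matrix of full row rank. Suppose that a tree decomposition of width $\tau$ of the graph of the normal matrix is given. Suppose also that the box lies in a ball of diameter $\Delta$ about the origin, and that some feasible point has distance at least $r$ from every bound. Then a feasible point with objective error at most $\varepsilon'\Delta\|c\|_2$ can be found in expected time $\nu\tau^2\log^{O(1)}(\nu\Delta/(\varepsilon' r))$.

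Put $y=b$ in our formulation. We have $\nu=O(NH)$ and $\tau=O(H)$. The defining equations are triangular in the free variables. After substitution, the remaining $m$ equations are equivalent to $Ax=b$. Hence the new matrix has full row rank.

Passing once through the defining equations with absolute values bounds each free variable on the box $\|x\|_\infty\le\Lambda$. Rescale these variables so that the bounds are at most $\Lambda$, and add the redundant constraints $|w_j|\le2\Lambda$. Since $r\le\Lambda$, the interior margin $r$ is preserved. We may take $\Delta=4\Lambda\sqrt\nu$. Applying the cited theorem with $\varepsilon'=\varepsilon/(4\sqrt\nu)$ completes the proof. □

## 7 CONCLUDING REMARKS

If a matrix has any formulation of small front size, a formulation of comparable front size, up to a fourth power and a logarithm, can be found from few products. Fill-in caused by eliminating free variables from such a formulation can therefore be undone without knowing the original system or the pivots. The recovery algorithm uses only field operations and tests for zero, so its proof holds over any sufficiently large field.

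There are three limitations.

First, the ranks and the arithmetic are exact. We have not bounded rounding errors or the bit length of the coefficients. We also prove nothing for matrices that are only close to one of small branch-width.

Second, the formulations we compare against describe $y=Ax$ for all right hand sides. A sparse matrix multiplied on the left by a generic dense matrix is therefore not covered, although it defines the same null space.

Third, the exponents are large. The parameters chosen above lead to about $k^{14}$ products, apart from logarithms, and we report no computational results. It is open whether $k\log^{O(1)}N$ products suffice within nearly linear time.
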